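\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\End}{End}

\title{Exact linear immersion of discrete-time polynomial systems with inputs and algebraic coefficients is decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

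\begin{abstract}
When a nonlinear system can be immersed exactly into a finite-dimensional linear one, its maximal invariant sets are preimages of those of the linear system. We show that this property is decidable, in every dimension, for polynomial systems $x^+=f(x,u)$ whose input ranges over a semialgebraic set, provided that all coefficients are real algebraic numbers. The lifted system has the form $\xi^+=A(u)\xi$, $x=C\xi$. No invertibility or stability is assumed, so switched systems with singular modes are covered, and an immersion of minimal dimension is returned whenever one exists. For unconstrained inputs, immersion into $\xi^+=A\xi+Bu$ is decidable as well. Along the way, we decide whether a rational output of an autonomous dominant rational system with algebraic coefficients satisfies a linear recurrence. In contrast, immersibility on the set reachable from a given initial state is undecidable, already for switched quadratic systems.
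\end{abstract}

\section{Introduction}
Maximal invariant sets are well understood for linear systems and hard to compute for nonlinear ones. Wang, Jungers and Ong \cite{WJO} connect the two cases by \emph{immersion}. If a map $T$ sends the trajectories of the system to those of a linear system from which the state can be read off linearly, then the maximal admissible invariant set is the preimage under $T$ of its linear counterpart. They exhibit a family of polynomial systems for which such a map exists. For other systems they use approximate immersions, which give only inner approximations. One would therefore like to recognize the systems for which the exact construction is available, including systems with disturbances, control inputs or switching.

The question goes back to early work on immersion and realization \cite{Son79,MN,LM}, and it has returned in the Koopman literature, see \cite{BC,SHCZ} and the account in \cite{Son26}. The classical answer is that a certain space of functions must be finite-dimensional. For polynomial systems, this means that all compositions of the maps $f(\cdot,u)$ have bounded degree. One can generate the space step by step and stop when it closes, but the criterion does not say when to give up.

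For one automorphism $f$ of the plane, the degrees are bounded if and only if $\deg f^2\le\deg f$ \cite{Fur}; see also \cite{FM}. In higher dimension, Urech \cite{Ure} and Cantat and Xie \cite{CX} prove that sufficiently slow degree growth implies boundedness, which again certifies positive instances only. In continuous time, Belabbas \cite{Bel} has recently shown that a polynomial control system has an exact bilinear lift if and only if every element of the Lie algebra generated by its vector fields is locally finite. This is a condition on infinitely many vector fields. On the algorithmic side, finiteness of an orbit under polynomial maps is decidable \cite{Wha}, and the Zariski closure of a matrix semigroup is computable \cite{DJK,HOPW}. The latter result needs the matrices as input, whereas here even their size is unknown. We know of no published decision procedure for immersibility in arbitrary dimension.

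This paper makes three contributions. The main one, Theorem \ref{thm:main}, is an algorithm that decides immersibility for every polynomial system with a semialgebraic input set and algebraic data. Equivalently, one can decide whether a constructible family of polynomial maps over $\Qb$, invertible or not, generates a monoid of bounded degree. Second, Theorem \ref{thm:auto} treats autonomous systems with a prescribed output, and allows both the dynamics, assumed dominant, and the output to be rational. In that setting the order of the linear model is not bounded in terms of the dimension and the degree. Third, Theorem \ref{thm:undec} shows that the problem with inputs becomes undecidable if the immersion is only required on the set reachable from one initial state. We make no claim of efficiency.

The proof of the main theorem has three stages. For one map, the extreme eigenvalues of the unknown linear model govern the trajectories at infinity, and elimination theorems for valued difference fields let us compute them without knowing the model. For invertible modes, we bound the dimension of the unknown algebraic group along a derived series of bounded length. For singular modes, we descend on the rank and reduce each level to the invertible case on an image variety.

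Section \ref{sec:pre} sets up the problem. Sections \ref{sec:auto}, \ref{sec:inv} and \ref{sec:gen} carry out the three stages. Section \ref{sec:undec} proves the undecidability result, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes.

\textbf{Notation}. $\Z^+$ is the set of non-negative integers and $\Qb\subset\C$ is the field of algebraic numbers. Varieties are identified with their complex points, and topological terms refer to the Zariski topology. For an irreducible closed set $Y\subseteq\C^n$, $\cO(Y)$ is its ring of polynomial functions and $\cO(Y)_{\le\delta}$ is the subspace given by polynomials of degree at most $\delta$. If $Y$ is defined over $\Qb$, its function field is $\Qb(Y)$. A map is \emph{dominant} if its image is dense. Composition of maps, and of sets of maps, is written as a product, and $F^*\phi=\phi\circ F$.

\section{Preliminaries}\label{sec:pre}
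We study the system
\begin{align}\label{eqn:sys}
x(t+1)=f(x(t),u(t)),\qquad x(t)\in\R^n,\quad u(t)\in\cU\subseteq\R^{n_u},\quad t\in\Z^+,
\end{align}
under two assumptions. (\textbf{A1}) The map $f$ is polynomial in $(x,u)$ with real algebraic coefficients. (\textbf{A2}) The set $\cU$ is nonempty and semialgebraic, and is described by polynomials with real algebraic coefficients. A switched system with finitely many polynomial modes takes this form after interpolation in $u$.

\begin{definition}\label{def:imm}
System (\ref{eqn:sys}) is \emph{immersible} if there are a map $T:\R^n\to\R^m$ and matrices $C$ and $A(u)$, $u\in\cU$, such that
\begin{align}\label{eqn:imm}
T(f(x,u))=A(u)T(x),\qquad CT(x)=x,\qquad \forall x\in\R^n,\ u\in\cU .
\end{align}
\end{definition}
No regularity is imposed on $T$ or $A$. When $\cU$ is a point, this is Definition 3 of \cite{WJO}. For a word $w=u_1\cdots u_L$ over $\cU$, let $f_w=f(\cdot,u_L)\cdots f(\cdot,u_1)$, the empty word giving the identity. Let $V_f$ be the real span of the components of all the $f_w$. The following criterion is classical, see \cite{Son79,Son26}.

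\begin{proposition}\label{prop:crit}
System (\ref{eqn:sys}) is immersible if and only if $\dim V_f<\infty$, that is, $\sup_w\deg f_w<\infty$. In that case, any basis of $V_f$ is an immersion of minimal dimension. The supremum does not change if $\cU$ is replaced by its closure $\overline{\cU}\subseteq\C^{n_u}$.
\end{proposition}
Proof: From (\ref{eqn:imm}), $f_w=CA(u_L)\cdots A(u_1)T$, so $V_f$ lies in the span of the components of $T$. Conversely, $V_f$ contains the coordinates and is stable under every $f(\cdot,u)^*$, so a basis satisfies (\ref{eqn:imm}). Finally, for fixed $L$ and $\delta$, the condition $\deg f_w\le\delta$ is closed in $(u_1,\dots,u_L)$. $\Box$

\medskip
We also need self-maps of an irreducible closed set $Y\subseteq\C^n$. Those with components in $\cO(Y)_{\le\delta}$ are said to have degree at most $\delta$, and they form a closed subset $\End_\delta(Y)$ of $\cO(Y)_{\le\delta}^n$. Composition is a morphism $\End_\delta(Y)\times\End_{\delta'}(Y)\to\End_{\delta\delta'}(Y)$. A set of maps is \emph{bounded} if it lies in some $\End_\delta(Y)$, and its closure is then taken there. A \emph{family} is a constructible subset of some $\End_\delta(Y)$.

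\begin{lemma}\label{lem:lin}
Let $S$ be a bounded monoid of self-maps of $Y$, and let $V$ be the span of the components of its elements. Then $\overline S$ is a monoid, and $s\mapsto s^*|_V$ is a closed embedding of $\overline S$ into $\End(V)$ which reverses products. If the elements of $S$ are dominant, then they are automorphisms, and the invertible elements of $\overline S$ form a linear algebraic group containing $S$.
\end{lemma}
Proof: Since composition is a morphism, $\overline S$ is a monoid and preserves $V$. As $V$ contains the coordinates, $s$ is recovered linearly from $s^*|_V$, which gives the closed embedding. If $s$ is dominant, then $s^*$ is injective and hence bijective on $V$. It remains to recall that a closed submonoid of $GL(V)$ is a subgroup. $\Box$

\medskip
Everything handled by an algorithm below is defined over $\Qb$. We freely use effective elimination: images, closures, dimensions, irreducible components and algebraic points of constructible sets are computable, and so are presentations of finitely generated rings and membership in finitely generated subalgebras and subfields \cite{GTZ,Swe}. The closure $\overline\cU$ is computable through real radicals \cite{Neu}. We also use the theorem that the closure of the monoid generated by a constructible set of matrices is computable \cite{DJK,HOPW}.

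For a family $P$, let $V_0$ be the span of the coordinates and put
\begin{align}\label{eqn:sat}
V_{j+1}=V_j+\operatorname{span}\{p^*\phi:\ p\in P,\ \phi\in V_j\}.
\end{align}
Each step is linear algebra in the coordinate ring of $\overline P$. The chain becomes stationary exactly when $P$ generates a bounded monoid. So it suffices to compute a number $\delta$ which bounds the degrees \emph{if they are bounded at all}. One then runs (\ref{eqn:sat}) until it stabilizes or leaves $\cO(Y)_{\le\delta}$.

\section{Autonomous systems}\label{sec:auto}
Let $F$ be a dominant rational self-map of $Y$. We call $g\in\Qb(Y)$ \emph{finite} if $q(F^*)g=0$ for some nonzero polynomial $q$. This says that the output $g$ of $x^+=F(x)$ is also the output of a finite-dimensional linear system. A finite $g\neq0$ has an expansion
\begin{align}\label{eqn:exp}
g\circ F^j=\sum_{\mu\in\Sp(g)}\mu^jp_\mu(j),\qquad j\in\Z^+,
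\end{align}
where the $p_\mu$ are nonzero polynomials with coefficients in $\Qb(Y)$. Its minimal polynomial is $\prod_\mu(z-\mu)^{1+\deg p_\mu}$. The finite set $\Sp(g)$ lies in the multiplicative group
\begin{align*}
\Lambda(F)=\{\mu\in\Qb:\ F^*\phi=\mu\phi\text{ for some nonzero }\phi\in\Qb(Y)\}.
\end{align*}

\subsection{Removing roots of unity}
The following congruence argument is in the manner of Bass and Lubotzky \cite{BL}.

\begin{lemma}\label{lem:tors}
Let $F$ be birational. Let $R\subset\Qb(Y)$ be a finitely generated ring containing the coordinates, and let $(R',\fm)$ be its localization at a maximal ideal of residue characteristic $p$. Suppose that $F^*R'=R'$ and that $F^*$ is the identity on $R'/\fm^2$. Then every root of unity in $\Lambda(F)$ has $p$-power order. If the hypothesis holds for two different primes, $\Lambda(F)$ is torsion-free.
\end{lemma}
Proof: The operator $F^*-1$ maps $\fm^j$ into $\fm^{j+1}$ for all $j\ge0$. Since $p\in\fm$ and $z^p-1\equiv p(z-1)$ modulo $(z-1)^2$, induction shows that $(F^*)^{p^k}-1$ maps $\fm^j$ into $\fm^{j+k+1}$. The Noetherian local domain $R'$ is dominated by a discrete valuation ring of its fraction field. Extend this valuation to the algebraic extension $\Qb(Y)$. Every $\phi\in\Qb(Y)$ is a quotient of $\Qb$-linear combinations of elements of $R$, so $(F^*)^{p^k}\phi\to\phi$ for this valuation. If $F^*\phi=\zeta\phi\ne0$ with $\zeta$ a root of unity, then $\zeta^{p^k}\to1$. This sequence takes finitely many values, so it is eventually $1$. $\Box$

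\begin{lemma}\label{lem:iter}
For a birational $F$, one can compute $m\ge1$ such that $\Lambda(F^m)$ is torsion-free.
\end{lemma}
Proof: Write $F$ and $F^{-1}$ as tuples of fractions with a common denominator $b$. Let $R$ be generated by the coordinates and by all coefficients of these fractions and of equations for $Y$. Modulo almost every prime, $Y$ stays geometrically irreducible, $b$ stays nonzero and $F$ stays birational. A birational map of such a variety over a finite field has, over some finite extension, a periodic orbit avoiding any given proper closed subset. This is a consequence of a theorem of Hrushovski, see \cite{Ame} and \cite[\S3.1]{CX}. Hence an exhaustive search finds periodic orbits avoiding $\{b=0\}$ in two different characteristics. An iterate of $F^*$ is an automorphism of the two corresponding local rings. The rings $R'/\fm^2$ are finite of computably bounded size, so a further computable iterate satisfies the hypothesis of Lemma \ref{lem:tors}. $\Box$

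\subsection{Trajectories in fields of power series}
We use four fields $K_0\subset K_1\subset K_2\subset K_3$. The field $K_0$ is differentially closed, with derivation $\partial$ and constant field $\C$. The field $K_1=K_0((\eps^{\Q}))$ of Hahn series is algebraically closed. It carries the $\eps$-adic valuation and the automorphism $\sigma=\exp(\eps\partial)$, where $\partial$ acts on coefficients. The operator $D=(\sigma-1)/\eps$ preserves the valuation ring and induces $\partial$ on the residue field $K_0$. The field $(K_2,\sigma)$ is an existentially closed difference field extending $(K_1,\sigma)$, that is, a model of the theory ACFA. In particular, $\sigma E=\mu E$ has a nonzero solution in $K_2$ for every $\mu\in\C\setminus\{0\}$. Finally, $K_3=K_2((t^{\R}))$ carries the $t$-adic valuation, and $\sigma$ acts on its coefficients.

We rely on three published theorems. All formulas in them are first-order and without parameters.
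\begin{itemize}
\item[(\textbf{E1})] The valued difference field $K_3$, with its leading coefficient map, is a model of the theory of $\sigma$-henselian fields in which every value is attained by a $\sigma$-fixed element, the residue field is a model of ACFA of characteristic zero, and the value group is nontrivial and divisible. Modulo this theory, every formula whose free variables range over the residue field is equivalent to a formula about the residue difference field alone \cite{Sca03,BMS,AD}.
\item[(\textbf{E2})] Modulo ACFA, every formula in a variable $y$ is equivalent to a finite disjunction of formulas $\exists z\,\psi(y,z)$. Here $\psi$ is quantifier-free and includes the condition that $z$ is a root of a specified polynomial whose coefficients are difference polynomials in $y$ that do not all vanish \cite[\S1]{CH}.
\item[(\textbf{E3})] The valued field $K_1$, with $D$ and $\eps$, is a model of the theory of $D$-henselian fields with differentially closed residue field of characteristic zero and divisible value group. This theory eliminates quantifiers \cite{Sca00}. In particular, a subset of $\C^2\subset K_0^2$ defined in $K_1$ by a formula is a Boolean combination of algebraic sets defined over $\Q$.
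\end{itemize}
The three theories are recursively axiomatized. In each case, the equivalent formula can therefore be found by enumerating proofs.

\subsection{The extreme eigenvalues}
Let $F$ be birational with $\Lambda(F)$ torsion-free, and let $g\in\Qb(Y)$ be nonzero. Consider the hypothesis
\begin{center}
(\textbf{H})\quad $g$ and all the coordinates of $Y$ are finite.
\end{center}
Under (\textbf{H}), the spectra of these functions generate a free abelian group $\Lambda_0$ of finite rank. We call $\lambda\in\Sp(g)$ \emph{extreme} if it is a vertex of the convex hull of $\Sp(g)$ in $\Lambda_0\otimes\R$. The point of the next result is that its algorithm halts whether or not (\textbf{H}) holds.

\begin{proposition}\label{prop:ext}
From $Y$, $F$ and $g$ one can compute a constructible set $\Sigma\subseteq\C^2$, defined over $\Q$, with the following properties. If (\textbf{H}) holds, then (i) $\Sigma$ is finite, and (ii) $(\lambda,\deg p_\lambda)\in\Sigma$ for every extreme $\lambda\in\Sp(g)$.
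\end{proposition}
Proof: Write $g$ and the components of $F$ as fractions with a common denominator $b$. Let $\Theta\subseteq K_2$ be the set of residues of $\sigma(g(x))/g(x)$, where $x\in K_3^n$ satisfies
\begin{align}\label{eqn:point}
x\in Y,\qquad b(x)\neq0,\qquad g(x)\ne0,\qquad \sigma x=F(x).
\end{align}
To avoid parameters, express all coefficients through one algebraic number $\alpha$, and let $\alpha$ range over the roots of its minimal polynomial. These roots lie in $\C$ and are fixed by $\sigma$. By (\textbf{E1}) and (\textbf{E2}), we can compute a formula of the type in (\textbf{E2}) which defines $\Theta$ in $K_2$. Its witnesses are algebraic over the difference field generated by $y$, and $K_1$ is algebraically closed. Hence the same formula defines $\Theta\cap K_1$ in $K_1$.

Denote residues in $K_1$ by a bar. Let $\Sigma$ consist of the pairs $(\lambda,\nu)\in\C^2$ with $\lambda\neq0$ for which there are $c,r$ in the valuation ring of $K_1$ and $\tau\in K_0$ such that
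\begin{align}\label{eqn:Sigma}
c(1+\eps r)\in\Theta,\qquad \sigma c=c,\qquad \bar c=\lambda,\qquad \partial\tau=1,\qquad \bar r=\nu/\tau .
\end{align}
By (\textbf{E3}), $\Sigma$ is a computable constructible set over $\Q$. From now on, assume (\textbf{H}).

(i) Choose a nonzero $q\in\Q[z]$ with $q(F^*)g=0$. This identity also holds for the conjugate data. Let $(\lambda,\nu)\in\Sigma$, with $c,r,\tau$ as in (\ref{eqn:Sigma}) and a corresponding $x$ as in (\ref{eqn:point}). All the points $\sigma^jx$ avoid $\{b=0\}$, so $q(\sigma)g(x)=0$. The leading coefficient $G\in K_2\setminus\{0\}$ of $g(x)$ therefore satisfies
\begin{align*}
q(\sigma)G=0,\qquad \sigma G=c(1+\eps r)G.
\end{align*}
Put $\nabla=(c^{-1}\sigma-1)/\eps$. Then $\nabla^iG=r_iG$, where $r_0=1$ and $r_{i+1}=Dr_i+r\,\sigma r_i$. The $r_i$ lie in the valuation ring of $K_1$, and induction gives
\begin{align*}
\bar r_i=\nu(\nu-1)\cdots(\nu-i+1)\,\tau^{-i}.
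\end{align*}
Since $\sigma=c+c\eps\nabla$, Taylor's formula turns $q(\sigma)G=0$ into
\begin{align*}
\sum_{i=0}^{\deg q}q_ir_i=0,\qquad q_i=(c\eps)^iq^{(i)}(c)/i!.
\end{align*}
Taking residues gives $q(\lambda)=0$. The $q_i$ are fixed by $\sigma$ and are not all zero. Dividing by one of least valuation and taking residues gives $\sum_i c_i\bar r_i=0$ with constants $c_i\in\C$ that are not all zero. As $\tau$ is transcendental over $\C$, some $\bar r_i$ vanishes. Thus $\nu\in\{0,\dots,\deg q-1\}$, and $\Sigma$ is finite.

(ii) Take $\xi\in Y$ generic over $\Qb$. The coordinates of $F^j(\xi)$ and the sequence $g(F^j(\xi))$ belong to the ring of exponential polynomials $\sum_{\mu\in\Lambda_0}\mu^ja_\mu(j)$ with $a_\mu\in\C[j]$, in which this representation is unique. Since $\lambda$ is extreme, there is an injective homomorphism $\omega:\Lambda_0\to\R$ whose minimum on $\Sp(g)$ is attained at $\lambda$. Since $\Lambda_0$ is free, there is a homomorphism $\mu\mapsto E_\mu\in K_2\setminus\{0\}$ with $\sigma E_\mu=\mu E_\mu$. Pick $\tau\in K_0$ with $\partial\tau=1$, so that $\sigma(\tau/\eps)=\tau/\eps+1$. The substitution
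\begin{align*}
j\longmapsto\tau/\eps,\qquad \mu^j\longmapsto E_\mu t^{\omega(\mu)}
\end{align*}
is an injective ring homomorphism into $K_3$ which turns the shift $j\mapsto j+1$ into $\sigma$. It therefore sends the trajectory $F^j(\xi)$ to a solution $x$ of (\ref{eqn:point}).

Let $a$ be the polynomial obtained by evaluating the coefficients of $p_\lambda$ at $\xi$. It has degree $N=\deg p_\lambda$ because $\xi$ is generic. By (\ref{eqn:exp}), the leading coefficient of $g(x)$ is $E_\lambda a(\tau/\eps)$. Hence $\Theta$ contains
\begin{align*}
\lambda\,\frac{a(\tau/\eps+1)}{a(\tau/\eps)}=\lambda\left(1+\eps\,\frac N\tau+O(\eps^2)\right),
\end{align*}
which shows that $(\lambda,N)\in\Sigma$. $\Box$

\begin{theorem}\label{thm:auto}
Given an irreducible variety $Y$, a dominant rational self-map $F$ of $Y$ and $h\in\Qb(Y)$, all defined over $\Qb$, one can decide whether $h$ is finite and, if so, compute a nonzero $q$ with $q(F^*)h=0$.
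\end{theorem}
Proof: Assume $h\neq0$. A subfield of a finitely generated field extension is finitely generated. Hence $h\circ F^{i+1}\in\Qb(h,\dots,h\circ F^i)$ for some $i$, which we find by membership tests. Replace $Y$ by the closure of its image under $(h,\dots,h\circ F^i)$, and $F$ by the induced map. If $h$ is finite, then all the new coordinates are finite. Moreover, $F^*$ is then bijective on the span of the $h\circ F^j$, so $F$ is birational. We reject if it is not. Finiteness for $F$ and for $F^m$ are equivalent, so by Lemma \ref{lem:iter} we may assume that $\Lambda(F)$ is torsion-free. Let $k$ be a number field of definition and $d=\dim Y$.

Put $g_0=h$. Given $g_s\ne0$, compute its set $\Sigma$ from Proposition \ref{prop:ext} and reject if it is infinite. Otherwise let
\begin{align*}
P_s(z)=\prod_{(\lambda,\nu)\in\Sigma,\ \nu\in\Z^+}(z-\lambda)^{\nu+1}\in\Q[z],\qquad g_{s+1}=P_s(F^*)g_s .
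\end{align*}
If some $g_s$ is zero, we accept with $q=P_0\cdots P_{s-1}$. If $h$ is finite, then (\textbf{H}) holds in every round, and $\Sp(g_{s+1})$ is a subset of $\Sp(g_s)$ which omits its extreme elements. So $g_s=0$ for some $s\le|\Sp(h)|$, and it remains to bound $|\Sp(h)|$.

Suppose that $h$ is finite. Eigenfunctions with multiplicatively independent eigenvalues are algebraically independent, because their monomials have distinct eigenvalues. Thus $\Lambda_0\cong\Z^\rho$ with $\rho\le d$. The group $\operatorname{Gal}(\Qb/k)$ acts on $\Lambda_0$ through a finite subgroup of $GL_\rho(\Z)$, which injects into $GL_\rho(\Z/3\Z)$ by Minkowski's lemma. Every $\mu\in\Sp(h)$ therefore has degree at most $3^{d^2}[k:\Q]$.

Next, $\mu$ is a rational convex combination of the extreme elements $\lambda_i$. This means that $\mu^a=\prod_i\lambda_i^{a_i}$ with $a_i\in\Z^+$ and $a=\sum_i a_i>0$. So the logarithmic Weil height of $\mu$ is at most the largest height of a root of $P_0$. By Northcott's theorem, the number of algebraic numbers within these bounds on degree and height has a computable upper bound $B$. We reject if $g_0,\dots,g_B$ are all nonzero. $\Box$

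\section{Systems with invertible modes}\label{sec:inv}
\subsection{A bound for connected families}
The next bound is explicit and holds for arbitrary complex coefficients. Qualitative finiteness theorems based on commutativity or solvability appear in \cite{CRX,Bel}.

\begin{proposition}\label{prop:conn}
Let $Y\subseteq\C^n$ be irreducible and closed. Let $Q$ be an irreducible family of automorphisms of $Y$ of degree at most $\delta$, with $\id\in Q=Q^{-1}$. Define
\begin{align*}
d_0=4n^2,\qquad d_{i+1}=d_i+n\big(1+\delta^{8d_i+2}\big)^n .
\end{align*}
If the group $H$ generated by $Q$ is bounded, then its elements have degree at most $\delta^{2d_{n+1}}$.
\end{proposition}
Proof: By Lemma \ref{lem:lin} and \cite[\S2.2]{Bor}, $H$ is a connected linear algebraic group. If $N$ is a closed normal subgroup with $\dim H/N\le d$, then
\begin{align}\label{eqn:cover}
H=Q^{2d}N .
\end{align}
Indeed, the closures of the images of $Q^j$ in $H/N$ are irreducible and increase strictly until they fill $H/N$. Moreover, a connected algebraic group is the product of any two dense constructible subsets.

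Let $N_0$ be the solvable radical of $H$ and $N_{i+1}=[N_i,N_i]$. We show that $N_{n+1}$ is trivial and that $\dim H/N_i\le d_i$ for all $i$. The proposition then follows from (\ref{eqn:cover}).

The group $N_1$ is unipotent. Choose a basis $v_1,v_2,\dots$ of the space $V$ of Lemma \ref{lem:lin} in which its Lie algebra is strictly triangular, and let $L_i=\C(v_1,\dots,v_i)$. This Lie algebra acts by derivations sending $v_i$ into $L_{i-1}$. If two of them vanish on $L_{i-1}$, their bracket vanishes on $L_i$. If $v_i$ is algebraic over $L_{i-1}$, they already vanish on $L_i$ themselves. At most $n$ of the extensions $L_i/L_{i-1}$ are transcendental, so the $n$th derived algebra is zero and $N_{n+1}$ is trivial.

A torus acting faithfully on $Y$ has dimension at most $n$, since eigenfunctions with independent weights are algebraically independent. Hence the semisimple group $H/N_0$ has rank at most $n$, and the classification of simple groups gives $\dim H/N_0\le4n^2$.

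Suppose that $\dim H/N_i\le d_i$. By (\ref{eqn:cover}) and Schreier's lemma, $N_i$ is generated by the symmetric constructible set $Z=N_i\cap Q^{4d_i+1}$. Partition $Z$ into finitely many smooth irreducible locally closed sets $Z_a$. The connected commutative group $N_i/N_{i+1}$ is the union of the images of the countably many product maps $Z_{a_1}\times\dots\times Z_{a_l}\to N_i/N_{i+1}$. As $\C$ is uncountable, one of these maps is dominant, and so it has surjective differential at some point.

By commutativity, the Lie algebra of $N_i/N_{i+1}$ is therefore spanned by the images of the translated tangent vectors $\dot z\circ z^{-1}$, where $\dot z$ is tangent to some $Z_a$ at $z$. Both $\dot z$ and $z^{-1}$ have degree at most $\delta^{4d_i+1}$. So these vectors lie in $\cO(Y)^n_{\le\delta^{8d_i+2}}$, whose dimension is at most $d_{i+1}-d_i$. $\Box$

\begin{remark}
Popov asked when two unipotent one-parameter groups $H_1,H_2$ of polynomial automorphisms generate a finite-dimensional group; see \cite{Bel} for the problem and for a Lie-theoretic criterion. Proposition \ref{prop:conn} with $Q=H_1H_2H_1$, followed by (\ref{eqn:sat}), gives a finite test.
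\end{remark}

\subsection{Arbitrary families of dominant maps}
\begin{proposition}\label{prop:group}
Given an irreducible closed $Y\subseteq\C^n$ and a family $P$ of dominant polynomial self-maps of $Y$, both defined over $\Qb$, one can decide whether the monoid generated by $P$ is bounded. If it is, one can compute its closure, which contains the inverses of the elements of $P$.
\end{proposition}
Proof: Split $P$ into irreducible locally closed sets $P_i$. By subalgebra membership over the function field of $P_i$, test whether its generic member is an automorphism. If one is not, reject, as Lemma \ref{lem:lin} permits. Otherwise shrink each $P_i$ to a dense open subset on which the formula for the inverse is valid. This does not affect degree bounds for products. We now know a bound on the degrees of the members of the $P_i$ and of their inverses.

Choose algebraic points $\gamma_i\in P_i$, and let $\Gamma$ be the group they generate. It preserves the ring $R$ generated by the coordinates and the coefficients of the $\gamma_i^{\pm1}$. Choose maximal ideals $\fm_1,\fm_2$ of $R$ with different residue characteristics. The group $\Gamma$ permutes the finite sets of ring homomorphisms $R\to R/\fm_1^2$ and $R\to R/\fm_2^2$. The common kernel $\Gamma_1$ of these actions has index at most a computable number $l$, so it is generated by words of length at most $2l$ in the $\gamma_i^{\pm1}$. Each $\gamma\in\Gamma_1$ fixes the two quotient maps, so $\Lambda(\gamma)$ is torsion-free by Lemma \ref{lem:tors}.

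Apply Theorem \ref{thm:auto} to every word of length at most $2l$ and every coordinate, and reject if one of the tests fails. Otherwise the recurrences obtained bound the degrees in all the cyclic groups generated by these words.

Suppose now that the monoid is bounded, and work in the algebraic group of Lemma \ref{lem:lin}. The closure of a cyclic matrix group is connected when the eigenvalues of its generator generate a torsion-free group. Hence the following sets are irreducible and contain the identity:
\begin{itemize}
\item the closures of the groups $\langle\gamma\rangle$, for the words $\gamma\in\Gamma_1$ of length at most $2l$;
\item the sets $wP_i\gamma_i^{-1}w^{-1}$, for the words $w$ of length at most $l$.
\end{itemize}
List them as $Q_1,\dots,Q_J$ and put $Q=Q_1\cdots Q_JQ_J^{-1}\cdots Q_1^{-1}$. We have computed bounds on $J$ and on the degrees in the $Q_j^{\pm1}$. Proposition \ref{prop:conn} thus gives a computable bound on the degrees in the group $H$ generated by $Q$.

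The group $H$ contains $\Gamma_1$, and hence all $\Gamma$-conjugates of the sets $P_i\gamma_i^{-1}$. Moving the factors $\gamma_i$ to the right shows that every product of members of the $P_i$ lies in $H\Gamma$. This set is the union of the $Hw$ with $w$ of length at most $l$. We have therefore computed a degree bound that is valid whenever the monoid is bounded.

The iteration (\ref{eqn:sat}) now decides boundedness. In the bounded case it produces $V$. The closure of the matrix monoid generated by $\{p^*|_V:p\in P\}$ is computable, and Lemma \ref{lem:lin} gives the remaining assertions. $\Box$

\section{General systems with inputs}\label{sec:gen}
\subsection{Products of constant rank}
For a polynomial self-map $b$ of $\C^n$, let $Y_b$ be the closure of its image, and call $\dim Y_b$ the \emph{rank} of $b$. It is the generic rank of the Jacobian matrix, so it is lower semicontinuous in $b$. If $b$ and $b'$ have rank $r$, then $b'b$ has rank $r$ exactly when $b'(Y_b)$ is dense in $Y_{b'}$. Consequently, a product of maps of rank $r$ has rank $r$ if and only if every product of two adjacent factors does.

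Organizing products by rank along a graph is an idea from the theory of matrix semigroups, used in \cite{HOPW}. The bounds there depend on the size of the matrices. We avoid this dependence by transporting everything to one image variety.

\begin{proposition}\label{prop:rank}
There is an algorithm which, given a family $B$ over $\Qb$ of self-maps of $\C^n$ of rank $r$, either rejects or returns a family containing the identity and all products of members of $B$ that have rank $r$. If the monoid $M$ generated by $B$ is bounded, the algorithm does not reject and the returned family lies in $\overline M$.
\end{proposition}
Proof: If $B$ is empty, return $\{\id\}$. Otherwise split $B$ into irreducible locally closed sets $B_1,\dots,B_s$. Draw an edge $i\to j$ if $b'b$ has rank $r$ for some $(b,b')\in B_i\times B_j$. This then holds on a dense open subset of $B_i\times B_j$. A product of rank $r$ follows a walk in this graph, and a walk splits into at most $s$ segments, each inside one strongly connected component.

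For each component $I$ that contains an edge, we construct a closed family $W_I$ containing $B_{i_L}\cdots B_{i_1}$ for every walk $i_1\to\dots\to i_L$ in $I$. The algorithm then returns $(\{\id\}\cup B\cup\bigcup_IW_I)^s$.

Fix $o\in I$. For each $i\in I$, choose a walk from $o$ to $o$ which visits $i$ at an interior position. Assign to each position an algebraic point of the corresponding set, using the same $e\in B_o$ at both ends of all the walks, in such a way that adjacent products have rank $r$. These are finitely many dense open conditions, so this is possible. Let $\alpha_i$ be the product of the maps strictly between the initial $e$ and the position of $i$. Let $\beta_i$ be the product of the maps after that position, including the final $e$. Put $Y=Y_e$, so that $\beta_i(\C^n)\subseteq Y$.

For $b$ in a computable dense open subset $B_i'$ of $B_i$, the map
\begin{align*}
\gamma_i(b)=\beta_i\,b\,\alpha_i|_Y
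\end{align*}
is a dominant self-map of $Y$. For such $b$, the set $b\alpha_i(Y)$ is dense in $Y_b$, and $\beta_i(Y_b)$ is dense in $Y$. Hence, for an edge $i\to j$ in $I$ and $(b,b')\in B_i'\times B_j'$ with $b'b$ of rank $r$, the map
\begin{align*}
\gamma_{ij}(b,b')=\beta_j\,b'b\,\alpha_i|_Y
\end{align*}
is dominant too. Apply Proposition \ref{prop:group} to the family of all the $\gamma_i(b)$ and $\gamma_{ij}(b,b')$. Reject if it generates an unbounded monoid. Otherwise let $G$ be the closure of that monoid, and let $W_I$ be the closure of
\begin{align*}
\bigcup_{i,j\in I}B_j\,\alpha_j\,G\,\beta_i\,B_i .
\end{align*}

For $b\in B'_i$, the map $\pi=b\alpha_i\gamma_i(b)^{-1}\beta_i$ satisfies $\pi b\alpha_i=b\alpha_i$ on $Y$. It is therefore the identity on $Y_b$, that is,
\begin{align*}
b=b\,\alpha_i\,\gamma_i(b)^{-1}\beta_i\,b .
\end{align*}
Take a walk $i_1\to\dots\to i_L$ in $I$ and maps $b_l\in B'_{i_l}$ whose adjacent products have rank $r$. Substituting the last identity for every factor gives
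\begin{align*}
b_L\cdots b_1=b_L\alpha_{i_L}\Big[\gamma_{i_L}(b_L)^{-1}\,\gamma_{i_{L-1}i_L}(b_{L-1},b_L)\cdots\gamma_{i_1i_2}(b_1,b_2)\,\gamma_{i_1}(b_1)^{-1}\Big]\beta_{i_1}b_1 .
\end{align*}
The bracket belongs to $G$, so the product belongs to $W_I$. Such tuples are dense in $B_{i_1}\times\dots\times B_{i_L}$ and $W_I$ is closed, so $B_{i_L}\cdots B_{i_1}\subseteq W_I$.

Finally, suppose that $M$ is bounded. Every product $g$ of the maps $\gamma_i(b)$ and $\gamma_{ij}(b,b')$ is the restriction to $Y$ of an element of $M$, so no rejection occurs. For such $g$ we have $B_j\alpha_jg\beta_iB_i\subseteq M$. These $g$ are dense in $G$, and hence $W_I\subseteq\overline M$. $\Box$

\subsection{The decision procedure}
\begin{algorithm}[h]
\caption{Exact immersion of a polynomial system with inputs}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
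\REQUIRE $f$ and $\cU$ satisfying (\textbf{A1}) and (\textbf{A2})
\ENSURE a minimal immersion $(T,A(u),C)$, or ``not immersible''
\STATE Set $\mathcal F\leftarrow\{f(\cdot,u):u\in\overline\cU\}$ and $\mathcal R_{n+1}\leftarrow\{\id\}$;
\FOR{$r=n,n-1,\dots,0$}
\STATE Let $B$ be the set of maps of rank $r$ in $\mathcal F\mathcal R_{r+1}$;
\STATE Apply Proposition \ref{prop:rank} to $B$; if it rejects, return ``not immersible'';
\STATE Set $\mathcal R_r\leftarrow\mathcal R_{r+1}W$, where $W$ is the family returned;
\ENDFOR
\STATE Run (\ref{eqn:sat}) for $\mathcal F$ until it stabilizes; return a real basis $T$ and the matrices in (\ref{eqn:imm}).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under (\textbf{A1}) and (\textbf{A2}), Algorithm \ref{alg} terminates and decides whether System (\ref{eqn:sys}) is immersible. If it is, the algorithm returns an immersion of minimal dimension, with $T$ polynomial in $x$ and $A$ polynomial in $u$. More generally, one can decide whether a family over $\Qb$ of polynomial self-maps of $\C^n$ generates a bounded monoid and, if so, compute the closure of that monoid.
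\end{theorem}
Proof: Let $\mathcal F$ be any such family and let $S$ be the monoid it generates. We prove two statements by descending induction on $r$.
\begin{itemize}
\item[(a)] If $\mathcal R_r$ is computed, it contains the identity and every element of $S$ of rank at least $r$.
\item[(b)] If $S$ is bounded, then $\mathcal R_r$ is computed and $\mathcal R_r\subseteq\overline S$.
\end{itemize}
Both hold for $r=n+1$.

For (a), we have $\mathcal R_{r+1}\subseteq\mathcal R_r$, so consider a product of generators that has rank exactly $r$. Read its factors in the order in which they are applied, and close a block as soon as the product of the current block has rank at most $r$. Each closed block has rank exactly $r$, since it is a factor of a product of rank $r$. It lies in $\mathcal F\mathcal R_{r+1}$, and hence in $B$. The product of the closed blocks has rank $r$, or is empty, and so lies in $W$. What remains is the identity or has rank greater than $r$, and so lies in $\mathcal R_{r+1}$. This proves (a).

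For (b), the family $B$ lies in the closed bounded monoid $\overline S$. By Proposition \ref{prop:rank}, there is no rejection and $W\subseteq\overline S$.

Thus a rejection implies that $S$ is unbounded. If there is no rejection, then $S\subseteq\mathcal R_0$ is bounded, and $\overline S=\overline{\mathcal R_0}$. For System (\ref{eqn:sys}), Proposition \ref{prop:crit} translates this into the statement on immersibility, and the last step terminates with $V_f\otimes\C$. Applying a fixed linear projection onto $V_f$ to the components of $T(f(\cdot,u))$ gives a matrix $A(u)$ that is polynomial in $u$. $\Box$

\begin{corollary}
Under (\textbf{A1}) with $\cU=\R^{n_u}$, one can decide whether there are a map $\tilde T$ and constant matrices $\tilde A,\tilde B,\tilde C$ such that $\tilde T(f(x,u))=\tilde A\tilde T(x)+\tilde Bu$ and $\tilde C\tilde T(x)=x$ for all $x$ and $u$.
\end{corollary}
Proof: If they exist, then $(\tilde T,1)$ satisfies Definition \ref{def:imm}, so the minimal immersion $T$ is an affine function of $\tilde T$. Then $T(f(x,u))-T(f(x,0))$ is independent of $x$ and linear in $u$. Conversely, if the minimal immersion exists and has this property, take $\tilde T=T$. The property can be read off the output of Algorithm \ref{alg}. $\Box$

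\begin{remark}
Let $X\subseteq\R^n$ be a constraint set. When the algorithm succeeds, the identity $f_w=CA(u_L)\cdots A(u_1)T$ shows that the maximal robustly invariant subset of $X$ is
\begin{align*}
T^{-1}\big(\{\xi:\ CA(u_L)\cdots A(u_1)\xi\in X\text{ for all }L\in\Z^+,\ u_1,\dots,u_L\in\cU\}\big).
\end{align*}
The maximal controlled invariant set is likewise the preimage of its lifted counterpart. So Theorem \ref{thm:main} decides the hypothesis behind the exact characterization in \cite[Theorem 4]{WJO}, and behind its extension to systems with inputs. It does not assert that the lifted set is finitely determined.
\end{remark}

\section{Immersion on a reachable set}\label{sec:undec}
We call System (\ref{eqn:sys}) \emph{immersible from $x_0$} if (\ref{eqn:imm}) can be met for all $x$ in the reachable set $\{f_w(x_0)\}_w$. As in Proposition \ref{prop:crit}, this holds exactly when the restrictions of the functions in $V_f$ to that set form a finite-dimensional space. The encoding of counters used below is of the kind used in \cite{BDSW,HOPW}.

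\begin{theorem}\label{thm:undec}
It is undecidable whether a switched system with finitely many modes, each of degree at most two with integer coefficients, is immersible from a given $x_0\in\Z^n$.
\end{theorem}
Proof: A \emph{reset counter system} has finitely many control states, counters $c_1,\dots,c_k\in\Z^+$ and an initial configuration. Each transition goes from one control state to another, and it may increment a counter, decrement a positive counter, or reset a counter to zero. It is undecidable whether the set of reachable configurations is finite \cite{DFS}. For each counter $i$, add a state $d_i$ which can be entered from every original state without changing the counters, and whose only outgoing transition is a loop decrementing $c_i$. This does not affect finiteness.

Take as variables $c_1,\dots,c_k$ and one variable $z_q$ for each control state $q$. A transition $q\to q'$ defines the following mode. The vector $c$ undergoes the corresponding affine update, without any test. The new value of $z_{q'}$ is $c_iz_q$ if the transition decrements $c_i$, and $z_q$ otherwise. All other $z$-variables become zero. In $x_0$, the counters have their initial values, the $z$-variable of the initial state is $1$, and the others are $0$.

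Along a legal run, $c$ holds the counter values, and the only nonzero $z$-variable is that of the current state. After an illegal step, $z=0$ forever. Each component of each $f_w$ is either affine in $c$ or of the form $z_qP(c)$ with $P$ a polynomial.

If finitely many configurations are reachable, the restriction of $z_qP(c)$ to the reachable set depends only on the values of $P$ on a fixed finite set. The system is then immersible from $x_0$. Otherwise some counter $c_i$ takes infinitely many values in the state $d_i$. The loop at $d_i$ shows that $V_f$ contains $z_{d_i}c_i(c_i-1)\cdots(c_i-j+1)$ for every $j$. These functions are linearly independent on the reachable set, so the system is not immersible from $x_0$. $\Box$

\section{Examples}\label{sec:ex}
\textbf{Example 1} Consider the automorphism $F(x)=(x_2,\ x_2x_3-x_1,\ x_3)$ and $g=x_1$. For $\lambda\in\C\setminus\{0\}$ and $\sigma E=\lambda E\neq0$, the point $(E,\lambda E,\lambda+\lambda^{-1})$ solves (\ref{eqn:point}). So $\Sigma$ contains $(\lambda,0)$ for every $\lambda\ne0$. By the argument for Proposition \ref{prop:ext}(i), the system is not immersible, although its degrees grow only linearly.

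\medskip
\textbf{Example 2} Let $F(s,y)=(s+1,\ y(s+\nu)/s)$ and $h=y$, so that
\begin{align*}
h\circ F^j=y\prod_{i=0}^{j-1}\frac{s+\nu+i}{s+i}.
\end{align*}
If $\nu\in\Z^+$, this is a polynomial of degree $\nu$ in $j$, and the minimal polynomial of $h$ is $(z-1)^{\nu+1}$. If $\nu\notin\Z^+$, each iterate has a new pole at $s=1-j$, and $h$ is not finite. Thus, in Theorem \ref{thm:auto}, the order of the recurrence cannot be bounded in terms of the dimension and the degree alone.

\medskip
\textbf{Example 3} The modes $f_1(x)=(x_1+x_2^2,\ x_2)$ and $f_2(x)=(x_1,0)$ have the common immersion $T(x)=(x_1,x_2,x_2^2)$. Now replace $f_2$ by $f_3(x)=(0,x_1)$. Each mode is still immersible, and Algorithm \ref{alg} passes rank two. However, $f_3f_1$ acts on the line $Y=\{x_1=0\}$ by $x_2\mapsto x_2^2$, which is dominant and not invertible. The algorithm therefore rejects at rank one.

\section{Conclusions}\label{sec:con}
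For discrete-time polynomial systems with algebraic data, the existence of an exact linear immersion of the full state is decidable, whatever the dimension, the semialgebraic input set and the ranks of the modes. It becomes undecidable when the immersion is only required on a reachable set. The procedure uses proof search and very large bounds, so finding its complexity, and a practical version, remains to be done. We have also not settled the case in which inputs are present and only a prescribed output has to be reproduced from every initial state.

\begin{thebibliography}{99}\small
\bibitem{WJO} Z. Wang, R. M. Jungers and C.-J. Ong. Computation of invariant sets via immersion for discrete-time nonlinear systems. arXiv:2010.00974.
\bibitem{Son79} E. D. Sontag. \emph{Polynomial Response Maps}. Springer, 1979.
\bibitem{MN} S. Monaco and D. Normand-Cyrot. The immersion under feedback of a multidimensional discrete-time non-linear system into a linear system. \emph{Int. J. Control} 38, 1983.
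\bibitem{LM} H.-G. Lee and S. I. Marcus. Immersion and immersion by nonsingular feedback of a discrete-time nonlinear system into a linear system. \emph{IEEE Trans. Automat. Control} 33, 1988.
\bibitem{BC} M.-A. Belabbas and X. Chen. A sufficient condition for the super-linearization of polynomial systems. \emph{Systems Control Lett.} 179, 2023.
\bibitem{SHCZ} X. Shang, M. Haseli, J. Cort\'es and Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537.
\bibitem{Son26} E. D. Sontag. Discrete-time polynomial systems with inputs and outputs: structure, reachability, observability, and minimal realizations. arXiv:2609.36423.
\bibitem{Fur} J.-P. Furter. On the degree of iterates of automorphisms of the affine plane. \emph{Manuscripta Math.} 98, 1999.
\bibitem{FM} J.-P. Furter and S. Maubach. Locally finite polynomial endomorphisms. \emph{J. Pure Appl. Algebra} 211, 2007.
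\bibitem{Ure} C. Urech. Remarks on the degree growth of birational transformations. arXiv:1606.04822.
\bibitem{CX} S. Cantat and J. Xie. On degrees of birational mappings. arXiv:1802.08470.
\bibitem{Bel} M.-A. Belabbas. Rigidity for Lie algebras of locally finite derivations. arXiv:2608.12567.
\bibitem{Wha} J. P. Whang. On periodic orbits of polynomial maps. arXiv:2305.13529.
\bibitem{DJK} H. Derksen, E. Jeandel and P. Koiran. Quantum automata and algebraic groups. \emph{J. Symbolic Comput.} 39, 2005.
\bibitem{HOPW} E. Hrushovski, J. Ouaknine, A. Pouly and J. Worrell. On strongest algebraic program invariants. \emph{J. ACM} 70, 2023.
\bibitem{GTZ} P. Gianni, B. Trager and G. Zacharias. Gr\"obner bases and primary decomposition of polynomial ideals. \emph{J. Symbolic Comput.} 6, 1988.
\bibitem{Swe} M. Sweedler. Using Groebner bases to determine the algebraic and transcendental nature of field extensions: return of the killer tag variables. In \emph{Proc. AAECC-10}, 1993.
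\bibitem{Neu} R. Neuhaus. Computation of real radicals of polynomial ideals II. \emph{J. Pure Appl. Algebra} 124, 1998.
\bibitem{BL} H. Bass and A. Lubotzky. Automorphisms of groups and of schemes of finite type. \emph{Israel J. Math.} 44, 1983.
\bibitem{Ame} E. Amerik. Existence of non-preperiodic algebraic points for a rational self-map of infinite order. \emph{Math. Res. Lett.} 18, 2011.
\bibitem{Sca03} T. Scanlon. Quantifier elimination for the relative Frobenius. In \emph{Valuation Theory and its Applications II}, Fields Inst. Commun. 33, 2003.
\bibitem{BMS} L. B\'elair, A. Macintyre and T. Scanlon. Model theory of the Frobenius on the Witt vectors. \emph{Amer. J. Math.} 129, 2007.
\bibitem{AD} S. Azgin and L. van den Dries. Elementary theory of valued fields with a valuation-preserving automorphism. \emph{J. Inst. Math. Jussieu} 10, 2011; arXiv:0902.0422.
\bibitem{CH} Z. Chatzidakis and E. Hrushovski. Model theory of difference fields. \emph{Trans. Amer. Math. Soc.} 351, 1999.
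\bibitem{Sca00} T. Scanlon. A model complete theory of valued $D$-fields. \emph{J. Symbolic Logic} 65, 2000.
\bibitem{CRX} S. Cantat, A. Regeta and J. Xie. Families of commuting automorphisms, and a characterization of the affine space. \emph{Amer. J. Math.} 145, 2023.
\bibitem{Bor} A. Borel. \emph{Linear Algebraic Groups}, 2nd edition. Springer, 1991.
\bibitem{BDSW} M. Benedikt, T. Duff, A. Sharad and J. Worrell. Polynomial automata: zeroness and applications. In \emph{Proc. LICS}, 2017.
\bibitem{DFS} C. Dufourd, A. Finkel and Ph. Schnoebelen. Reset nets between decidability and undecidability. In \emph{Proc. ICALP}, 1998.
\end{thebibliography}

\end{document}
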